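# A short proof of the bias and variance expansion for the first-difference local linear estimator in fixed effects varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Rodriguez-Poo and Soberón (2014), which expands the conditional bias and variance of their first-difference local linear estimator. The setting is theirs: independent individuals, stationary covariates, i.i.d. strictly exogenous errors, twice continuously differentiable coefficients, compactly supported kernels, and an interior point with a nondegenerate design. After the slope regressors are rescaled, the theorem follows from one elementary law of large numbers, used three times, and one application of Hölder's inequality. Asymptotic normality takes one more step. Our assumptions are weaker than the original ones, and $T$ may be fixed or growing. The factor $NT$ in the original variance is corrected to $N(T-1)$. We also show by an example that the oracle variance claimed for their backfitting estimator can fail under their assumptions.

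**JEL codes:** C14, C23

**Key Words:** Varying coefficients, fixed effects, first differences, local linear regression, backfitting.

## 1 Introduction

This paper deals with the asymptotic theory of a kernel estimator in the panel data model

$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T. \tag{1}$$

Here $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathbb R^q$, the function $m$ is unknown, and the effects $\mu_i$ may depend on the covariates in any way. Differencing eliminates these effects and leaves

$$\Delta Y_{it}=X_{it}^\top m(Z_{it})-X_{i(t-1)}^\top m(Z_{i(t-1)})+\Delta v_{it}. \tag{2}$$

Rodriguez-Poo and Soberón (2014), henceforth RS, estimate $m(z)$ by a local linear fit of (2) that localizes both $Z_{it}$ and $Z_{i(t-1)}$. They trace the local approximation to Yang (2002), and the bias caused by localizing only one period to Lee and Mukherjee (2008). Related estimators remove the effects through kernel weights (Sun et al. (2009)) or through the within transformation (Rodriguez-Poo and Soberón (2015)).

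The main theorem of RS, on which their other results rest, is their Theorem 3.1. It gives the conditional bias and variance of the estimator. The only proof we know is theirs, in displays (24)–(60), which follows Ruppert and Wand (1994). (All numbers and statements attributed to RS refer to the manuscript version with assumptions (A.1)–(A.9). We have not compared it with the journal text.) That proof expands the blocks of the design matrix at their different orders, using gradients of conditional moments, and then expands a partitioned inverse. It goes on to treat two quadratic Taylor terms, four remainder sums, and nine sums for the variance.

Three observations replace these calculations.

1. In rescaled coordinates the design matrix has an invertible, block diagonal limit. Continuity of matrix inversion is then enough, and no gradient of a density or moment appears.
2. The design matrix, the bias and the leading variance term are all local averages of quadratic forms in $(X_{it},X_{i(t-1)})$. One lemma evaluates them. Since it lets the form depend on $N$, the quadratic Taylor term and its remainder are handled together.
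3. A serial covariance involves three periods inside the kernel window, while a variance involves two. One use of Hölder's inequality therefore removes every serial term.

The tools are classical. Rescaling is a standard device in local polynomial regression (Fan and Gijbels (1996), Masry (1996), Tsybakov (2009)). The lemma uses the truncation proof of the weak law of large numbers. Normality uses the weighted-sum argument of Hájek and Šidák (1967). Our contribution is the reduction of the whole theorem to these steps. No result of RS is used.

RS also state an oracle property for a backfitted estimator, their Theorem 3.3. We do not reprove it, because its variance claim is false as stated. We give a counterexample instead.

Section 2 defines and rescales the estimator. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Statistical model and estimation procedure

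Consider first $d=q=1$ with bandwidth $h$. The estimator regresses $\Delta Y_{it}$ on $\Delta X_{it}$ and $X_{it}(Z_{it}-z)-X_{i(t-1)}(Z_{i(t-1)}-z)$, with kernel weights in both periods. Inside the window the second regressor is of order $h$. Dividing it by $h$ puts the two regressors on the same scale and does not change the coefficient of the first.

In the multivariate case, let $H$ be a symmetric positive definite $q\times q$ bandwidth matrix with determinant $|H|$, and put

$$n=N(T-1),\qquad U_{it}=H^{-1/2}(Z_{it}-z),\qquad k_{it}=K_0(U_{it})\,K_1(U_{i(t-1)}).$$

RS define their estimator with $K_0=K_1$, but their theorem distinguishes the two factors, which they call $K_u$ and $K_v$. We therefore allow two kernels. With

$$\tilde Z_{it}=\begin{pmatrix}\Delta X_{it}\\ X_{it}\otimes(Z_{it}-z)-X_{i(t-1)}\otimes(Z_{i(t-1)}-z)\end{pmatrix},\qquad e_1^\top=(I_d,\ 0_{d\times dq}),$$

the estimator is

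$$\hat m(z;H)=e_1^\top\Big(\sum_{it}k_{it}\tilde Z_{it}\tilde Z_{it}^\top\Big)^{-1}\sum_{it}k_{it}\tilde Z_{it}\Delta Y_{it}.$$

The sums run over $1\le i\le N$ and $2\le t\le T$. If the matrix is singular we set $\hat m(z;H)=0$.

Now define

$$r(x_0,x_1,u_0,u_1)=\begin{pmatrix}x_0-x_1\\ x_0\otimes u_0-x_1\otimes u_1\end{pmatrix},\qquad r_{it}=r(X_{it},X_{i(t-1)},U_{it},U_{i(t-1)}).$$

Then $\tilde Z_{it}=\Lambda r_{it}$, where $\Lambda=\operatorname{diag}(I_d,\ I_d\otimes H^{1/2})$. Since $e_1^\top\Lambda^{-1}=e_1^\top$,

$$\hat m(z;H)=e_1^\top\Big(\sum_{it}k_{it}r_{it}r_{it}^\top\Big)^{-1}\sum_{it}k_{it}r_{it}\Delta Y_{it}. \tag{3}$$

## 3 Asymptotic properties and the backfitting estimator

Let $\mathcal D$ denote the collection of all covariates, and let $\xi_{it}=(X_{it}^\top,X_{i(t-1)}^\top)^\top$. We abbreviate conditioning on $Z_{it}=z_0$, $Z_{i(t-1)}=z_1$ by $E[\,\cdot\mid z_0,z_1]$. The point $z$, the function $m$, and the laws of the covariates and errors do not depend on $N$. We assume the following.

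**(C.1)** The sequences $(X_{it},Z_{it})_t$ are i.i.d. across $i$ and strictly stationary in $t$. The pair $(Z_{it},Z_{i(t-1)})$ has a density $f$ that is continuous at $(z,z)$. If $T\ge3$, the triple $(Z_{it},Z_{i(t-1)},Z_{i(t-2)})$ has a density that is bounded near $(z,z,z)$.

**(C.2)** The $v_{it}$ are i.i.d. with mean zero and variance $\sigma_v^2<\infty$, and the array of errors is independent of $\mathcal D$.

**(C.3)** $E[\xi_{it}\xi_{it}^\top\mid z_0,z_1]$ is continuous at $(z,z)$. For some $p>2$, $E[\|\xi_{it}\|^p\mid z_0,z_1]$ is bounded near $(z,z)$.

**(C.4)** The matrix $B=f(z,z)\,E[\Delta X_{it}\Delta X_{it}^\top\mid z,z]$ is positive definite.

**(C.5)** The function $m$ is twice continuously differentiable near $z$.

**(C.6)** For $j=0,1$, the kernel $K_j$ is bounded and compactly supported, with $\int K_j=1$, $\int uK_j(u)\,du=0$ and $\int uu^\top K_j(u)\,du=\mu_2(K_j)I_q$. Moreover $\mu_2(K_0)\mu_2(K_1)>0$.

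**(C.7)** $H\to0$ and $N|H|\to\infty$ as $N\to\infty$.

These conditions hold in the setting of RS. Conditions (C.1), (C.2), (C.5) and (C.7) come from their (A.1), (A.2), (A.7) and (A.9). Condition (C.3) follows from (A.4) with $p=4$. Condition (C.4) follows from (A.1) and (A.5) when $(z,z)$ is interior to the support of $f$, which RS take for granted when they expand around that point and invert $B$. For their estimator, (C.6) follows from (A.8), because the sign condition then says only that $\mu_2(K)\ne0$. The sign condition also holds for any two nonnegative kernels.

We do not need differentiable densities, fourth moments of the regressors, more than two moments of the errors, or any condition on $\mu_i$. The kernels may take negative values, and the eigenvalues of $H$ may tend to zero at different rates.

Write $R(K)=\int K^2$, let $\mathcal H_l$ be the Hessian of the $l$-th component of $m$ at $z$, and put

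$$\tau_H=\big(\operatorname{tr}(\mathcal H_1H),\dots,\operatorname{tr}(\mathcal H_dH)\big)^\top,\qquad B_j=f(z,z)\,E[\Delta X_{it}X_{i(t-j)}^\top\mid z,z],\quad j=0,1.$$

Thus $B=B_0-B_1$. In the notation of RS, the matrices $B$, $B_0$ and $B_1$ are $\mathcal B_{\Delta X\Delta X}$, $\mathcal B_{\Delta XX}$ and $\mathcal B_{\Delta XX_{-1}}$ at $(z,z)$.

**Theorem 3.1.** *Suppose that (C.1)–(C.7) hold. Let $N\to\infty$, with $T\ge2$ either fixed or depending on $N$. Then the matrix in (3) is invertible with probability tending to one, and*

$$E\{\hat m(z;H)\mid\mathcal D\}-m(z)=b_H+o_p(\operatorname{tr}H),\qquad \operatorname{Var}\{\hat m(z;H)\mid\mathcal D\}=\frac{V+o_p(1)}{N(T-1)|H|},$$

*where*

$$b_H=\tfrac12B^{-1}\big[\mu_2(K_0)B_0-\mu_2(K_1)B_1\big]\tau_H,\qquad V=2\sigma_v^2R(K_0)R(K_1)B^{-1}.$$

*In particular, $b_H=\frac12\mu_2(K_0)\tau_H$ when $\mu_2(K_0)=\mu_2(K_1)$.*

This is Theorem 3.1 of RS with one correction. They print $NT$ in the variance, having treated sums of $N(T-1)$ terms divided by $NT$ as averages (see their (32)). For fixed $T$ the factor must be $N(T-1)$. The two normalizations agree when $T\to\infty$, a case that the theorem covers with no mixing condition.

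Taking $H=h^2$ gives the scalar case.

**Corollary 3.1.** *Let $d=q=1$ and $K_0=K_1=K$. Under (C.1)–(C.6), if $h\to0$ and $Nh^2\to\infty$, the conditional bias is $\frac12\mu_2(K)m''(z)h^2+o_p(h^2)$ and the conditional variance is*

$$\frac{2\sigma_v^2R(K)^2+o_p(1)}{N(T-1)h^2f(z,z)\,E[(\Delta X_{it})^2\mid z,z]}.$$

The same argument yields the limit distribution.

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*

$$\sqrt{n|H|}\,\big[\hat m(z;H)-E\{\hat m(z;H)\mid\mathcal D\}\big]\to_d\mathcal N(0,V).$$

*If also $\sqrt{n|H|}\operatorname{tr}H=O(1)$, then*

$$\sqrt{n|H|}\,\{\hat m(z;H)-m(z)-b_H\}\to_d\mathcal N(0,V).$$

Theorem 3.2 of RS places the scaled bias, which depends on $N$, in the mean of the limit law. The second display is the precise form of that statement. Its bandwidth condition makes the remainder $o_p(\operatorname{tr}H)$ negligible. A remark after the proof shows that the condition cannot simply be omitted.

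We turn to the backfitted estimator $\hat m^{(1)}(z;\tilde H)$ of RS. It is the coefficient of $X_{it}$ in the regression of

$$\Delta Y_{it}+X_{i(t-1)}^\top\hat m(Z_{i(t-1)};H)$$

on $X_{it}$ and $X_{it}\otimes(Z_{it}-z)$, with weights $K(\tilde H^{-1/2}(Z_{it}-z))$. RS assert that its conditional variance equals, to first order, that of the oracle who uses the true $m$ in this response. That variance is of order $1/(N|\tilde H|^{1/2})$; see their Theorem 3.3 and display (75). For $q=1$, $H=h^2$ and $\tilde H=\tilde h^2$, their bandwidth conditions (B.1)–(B.2) amount to

$$\tilde h\to0,\qquad h/\tilde h\to0,\qquad Nh^2/\log N\to\infty. \tag{4}$$

These hold, for instance, with $h=N^{-1/4}$ and $\tilde h=N^{-1/5}$.

**Theorem 3.3.** *Let $d=q=1$, $T=2$, $\mu_i=0$ and $K_0=K_1=K=\frac12\mathbf 1_{[-1,1]}$, and let $m''$ be bounded and uniformly continuous. Let the $Z_{it}$ be uniform on $[-1,1]$, the $v_{it}$ standard normal, and the $\varepsilon_i$ uniform on $\{-1,1\}$, all mutually independent. Put $X_{it}=(-1)^t\varepsilon_i$. For any bandwidths satisfying (4), both steps are well defined with probability tending to one, and*

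$$N\tilde h\,\operatorname{Var}\{\hat m^{(1)}(0;\tilde H)\mid\mathcal D\}\to_p\infty.$$

This design satisfies (A.1)–(A.8) of RS: it is stationary, its densities and conditional covariate moments are constant on their supports, and $(\Delta X_{it})^2=4$. The oracle claim therefore fails.

The reason is that the first step uses only the $O_p(Nh)$ individuals whose two values of $Z$ are close. Averaging first-step estimates cannot bring their variance below order $1/(Nh)$, which dominates $1/(N\tilde h)$. Display (77) of RS misses this because it omits the covariances between first-step errors evaluated at the covariates of different individuals.

## 4 Conclusion

Under (C.1)–(C.7), the bias and variance of the first-difference local linear estimator follow from a single law of large numbers for local quadratic forms, together with a bound on the serial terms. Normality then follows from the Lindeberg–Feller theorem. The argument is the same for every dimension, bandwidth matrix and panel length. The backfitting step is a different matter: with an undersmoothed first step, it need not attain the oracle variance.

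## 5 Appendix

Throughout, $N$ is large and $C$ denotes constants that do not depend on $N$, $T$, $i$ or $t$.

### Proof of Theorem 3.1

Let $S$ be a closed ball centered at zero that contains the supports of both kernels, and put

$$A_{it}=\|\xi_{it}\|\,\mathbf 1\{U_{it}\in S,\ U_{i(t-1)}\in S\}.$$

The window $z+H^{1/2}S$ shrinks to $z$ and has volume proportional to $|H|^{1/2}$. Hence (C.1), (C.3) and (C.6) give

$$EA_{it}^2+EA_{it}^p\le C|H|,\qquad \|k_{it}r_{it}\|\le CA_{it}. \tag{5}$$

Let $\Phi(z_0,z_1)=f(z_0,z_1)E[\xi_{it}\xi_{it}^\top\mid z_0,z_1]$. Let $(x_0^\top,x_1^\top)^\top$ be any random vector with second moment matrix $\Phi(z,z)$, for example a centered Gaussian one. Then $B_j=E[(x_0-x_1)x_j^\top]$. For a function $g$, define the local average and its limiting counterpart by

$$\langle g\rangle_N=\frac1{n|H|}\sum_{it}k_{it}\,g(X_{it},X_{i(t-1)},U_{it},U_{i(t-1)}),$$

$$\langle g\rangle_\infty=\iint E\,g(x_0,x_1,u_0,u_1)\,K_0(u_0)K_1(u_1)\,du_0\,du_1.$$

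**Lemma.** *Suppose that each entry of $g_N$ is a quadratic form in $(x_0,x_1)$ whose coefficients are nonrandom measurable functions of $(u_0,u_1)$, bounded on $S\times S$ uniformly in $N$. Then $\langle g_N\rangle_\infty=O(1)$ and $\langle g_N\rangle_N=\langle g_N\rangle_\infty+o_p(1)$.*

*Proof.* The first claim is immediate. For the second, take one entry, with coefficient matrix $Q_N$, and set $\eta_{it}=k_{it}\,\xi_{it}^\top Q_N(U_{it},U_{i(t-1)})\,\xi_{it}$. A change of variables and the continuity of $\Phi$ at $(z,z)$ give

$$\frac{E\eta_{it}}{|H|}=\iint\operatorname{tr}\big\{Q_N(u_0,u_1)\,\Phi(z+H^{1/2}u_0,z+H^{1/2}u_1)\big\}K_0(u_0)K_1(u_1)\,du_0\,du_1=\langle g_N\rangle_\infty+o(1).$$

Since $|\eta_{it}|\le CA_{it}^2$, both $E|\eta_{it}|$ and $E|\eta_{it}|^{p/2}$ are at most $C|H|$ by (5). Fix $t$, and split $\eta_{it}$ according to whether $|\eta_{it}|\le\lambda$, where $\lambda=(N|H|)^{1/2}\to\infty$. Bound the centered sum of the small parts by its standard deviation, using independence across $i$. Bound that of the large parts by the triangle inequality. This gives

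$$\frac{E\big|\sum_i(\eta_{it}-E\eta_{it})\big|}{N|H|}\le\frac{(N\lambda E|\eta_{it}|)^{1/2}+2N\lambda^{1-p/2}E|\eta_{it}|^{p/2}}{N|H|}\le C\big(\lambda^{-1/2}+\lambda^{1-p/2}\big)\to0.$$

The bound does not depend on $t$, so averaging over $t$ finishes the proof. ∎

**The design matrix.** Both kernels have mean zero, so terms linear in $u_0$ or in $u_1$ integrate to zero. The lemma gives

$$\langle rr^\top\rangle_N\to_p\begin{pmatrix}B&0\\0&G\otimes I_q\end{pmatrix},\qquad G=\mu_2(K_0)E[x_0x_0^\top]+\mu_2(K_1)E[x_1x_1^\top].$$

Suppose $\alpha^\top G\alpha=0$. The two numbers $\mu_2(K_j)$ have the same sign, so $\alpha^\top x_0=\alpha^\top x_1=0$ almost surely. Then $\alpha^\top B\alpha=0$, and $\alpha=0$ by (C.4). The limit is therefore invertible. Hence $\langle rr^\top\rangle_N$ is invertible on a $\mathcal D$-measurable event of probability tending to one, on which we work from now on, and

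$$L_N:=e_1^\top\langle rr^\top\rangle_N^{-1}\to_p(B^{-1},\ 0). \tag{6}$$

**The decomposition.** Let $m'(z)$ be the $d\times q$ Jacobian, and define $\rho_N$ by

$$m(z+H^{1/2}u)=m(z)+m'(z)H^{1/2}u+(\operatorname{tr}H)\,\rho_N(u).$$

Insert this into (2). The first two terms contribute $r_{it}^\top\beta$, where $\beta$ stacks $m(z)$ and the rows of $m'(z)H^{1/2}$. The regression (3) reproduces $\beta$ exactly, so

$$\hat m(z;H)-m(z)=(\operatorname{tr}H)\,L_N\langle r\,s_N\rangle_N+\frac{L_N\zeta_N}{\sqrt{n|H|}}, \tag{7}$$

where

$$s_N=x_0^\top\rho_N(u_0)-x_1^\top\rho_N(u_1),\qquad \zeta_N=\sum_{it}a_{it}\Delta v_{it},\qquad a_{it}=\frac{k_{it}r_{it}}{\sqrt{n|H|}}.$$

The first term of (7) is $\mathcal D$-measurable. By (C.2), the second has conditional mean zero.

**The bias.** Since $\|H^{1/2}u\|^2\le(\operatorname{tr}H)\|u\|^2$, Taylor's theorem shows that the $l$-th component of $\rho_N(u)$ is

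$$\frac{u^\top H^{1/2}\mathcal H_lH^{1/2}u}{2\operatorname{tr}H}+o(1),\qquad\text{uniformly on }S.$$

Thus $\rho_N$ is bounded on $S$ uniformly in $N$, and

$$(\operatorname{tr}H)\int\rho_NK_j=\tfrac12\mu_2(K_j)\tau_H+o(\operatorname{tr}H).$$

The lemma applies to $r\,s_N$, and the first $d$ entries of $\langle r\,s_N\rangle_\infty$ are $B_0\int\rho_NK_0-B_1\int\rho_NK_1$. By (6), the first term of (7) equals

$$(\operatorname{tr}H)\Big\{B^{-1}\Big(B_0\int\rho_NK_0-B_1\int\rho_NK_1\Big)+o_p(1)\Big\}=b_H+o_p(\operatorname{tr}H).$$

When $\mu_2(K_0)=\mu_2(K_1)$, the identity $B_0-B_1=B$ gives the simpler form of $b_H$.

**The variance.** By (C.2),

$$\operatorname{Var}(\zeta_N\mid\mathcal D)=2\sigma_v^2\sum_{it}a_{it}a_{it}^\top-\sigma_v^2\sum_i\sum_{t=3}^T\big(a_{it}a_{i(t-1)}^\top+a_{i(t-1)}a_{it}^\top\big).$$

The first sum is $\langle K_0(u_0)K_1(u_1)\,rr^\top\rangle_N$. By the lemma it converges in probability to a matrix $\Gamma$ whose upper left block is $R(K_0)R(K_1)B$.

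The second sum is empty if $T=2$. Otherwise, $A_{it}A_{i(t-1)}$ vanishes unless $U_{it}$, $U_{i(t-1)}$ and $U_{i(t-2)}$ all lie in $S$. By (C.1), that event has probability at most $C|H|^{3/2}$. Hölder's inequality and (5) bound the expected norm of the second sum by

$$\frac{C\,E[A_{it}A_{i(t-1)}]}{|H|}\le\frac{C\,|H|^{2/p}\,\big(|H|^{3/2}\big)^{1-2/p}}{|H|}=C|H|^{1/2-1/p}\to0.$$

Consequently

$$\sum_{it}a_{it}a_{it}^\top\to_p\Gamma,\qquad \operatorname{Var}(\zeta_N\mid\mathcal D)\to_p2\sigma_v^2\Gamma. \tag{8}$$

Combining (6), (7) and (8),

$$n|H|\operatorname{Var}\{\hat m(z;H)\mid\mathcal D\}=L_N\operatorname{Var}(\zeta_N\mid\mathcal D)L_N^\top\to_p2\sigma_v^2R(K_0)R(K_1)B^{-1}=V.\qquad∎$$

### Proof of Theorem 3.2

We use the Lindeberg–Feller theorem (van der Vaart (1998), Proposition 2.27). For each $N$, let $W_{N1},W_{N2},\dots$ be finitely many independent centered random vectors. If $\sum_j\operatorname{Var}W_{Nj}\to\Sigma$ and $\sum_jE[\|W_{Nj}\|^2\mathbf 1\{\|W_{Nj}\|>\epsilon\}]\to0$ for every $\epsilon>0$, then $\sum_jW_{Nj}\to_d\mathcal N(0,\Sigma)$.

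Set $a_{i1}=a_{i(T+1)}=0$ and $c_{it}=a_{it}-a_{i(t+1)}$. Summation by parts gives

$$\zeta_N=\sum_{i=1}^N\sum_{t=1}^Tc_{it}v_{it},$$

and the terms are independent given $\mathcal D$. By (5),

$$E\max_{i,t}\|a_{it}\|^p\le\sum_{it}E\|a_{it}\|^p\le C(n|H|)^{1-p/2}\to0,$$

so $\delta_N:=\max_{i,t}\|c_{it}\|\to_p0$. The conditional Lindeberg sum is at most

$$4\Big(\sum_{it}\|a_{it}\|^2\Big)\psi_\epsilon(\delta_N),\qquad\text{where }\psi_\epsilon(s)=E\big[v_{11}^2\mathbf 1\{s|v_{11}|>\epsilon\}\big]\to0\text{ as }s\to0.$$

Every subsequence has a further subsequence along which (8) and $\delta_N\to0$ hold almost surely. Along it, the conditional characteristic function of $\zeta_N$ converges almost surely to that of $\mathcal N(0,2\sigma_v^2\Gamma)$. Taking expectations, and noting that the limit does not depend on the subsequence, we get $\zeta_N\to_d\mathcal N(0,2\sigma_v^2\Gamma)$.

By (6) and Slutsky's theorem, $L_N\zeta_N\to_d\mathcal N(0,V)$. In view of (7), this is the first claim. The second follows from the bias expansion in Theorem 3.1. ∎

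*Remark.* Take $d=q=1$, $K_0=K_1=K\ge0$ and $m(w)=|w-z|^3$ near $z$, so that $b_H=0$. The bias step, with $h^3$ in place of $\operatorname{tr}H$ and $|u|^3$ in place of $\rho_N(u)$, gives the conditional bias $h^3\{\int|u|^3K(u)\,du+o_p(1)\}$. The second conclusion of Theorem 3.2 therefore fails if $nh^8\to\infty$.

### Proof of Theorem 3.3

Put $y_j=\varepsilon_j\Delta Y_{j2}$. Given $\mathcal D$, the $y_j$ are independent with variance $2$. Multiplying the response and regressors of individual $j$ by $\varepsilon_j$ changes neither least squares problem.

**The first step.** The value $\hat m(w;H)$ is the first coefficient in the unweighted regression of $y_j$ on $(2,\ Z_{j1}+Z_{j2}-2w)$, over those $j$ with both $Z_{j1}$ and $Z_{j2}$ within $h$ of $w$.

Divide $[-1,1]$ into $M=\lceil2/h\rceil$ equal intervals. The probability that some interval contains both values of $Z$ for fewer than two individuals is at most $MN(1-M^{-2})^{N-1}$. This tends to zero by (4). The sums $Z_{j1}+Z_{j2}$ are almost surely distinct. Hence, with probability tending to one, the regression has full rank for every $w\in[-1,1]$.

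On that event, $\hat m(w;H)=\sum_j\ell_j(w)y_j$ with $\mathcal D$-measurable weights. Least squares reproduces the first regressor, so $\sum_j\ell_j(w)=\frac12$. For every $w$, the weights vanish outside

$$J=\{j:|Z_{j2}-Z_{j1}|\le2h\},$$

and $E\,\#J\le2Nh$.

**The second step.** The value $\hat m^{(1)}(0;\tilde H)$ is the intercept in the unweighted regression of $y_i-\hat m(Z_{i1};H)$ on $(1,\ Z_{i2}/\tilde h)$, over those $i$ with $|Z_{i2}|\le\tilde h$. By Chebyshev's inequality, the cross-product matrix divided by $N\tilde h$ converges in probability to $\operatorname{diag}(1,\frac13)$. So this step is also well defined with probability tending to one.

Let $\omega_i$ be the weights that produce the intercept. They sum to one, and $\|\omega\|^2$ is the upper left entry of the inverse cross-product matrix. Thus $N\tilde h\|\omega\|^2\to_p1$.

**The variance.** Combining the two steps,

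$$\hat m^{(1)}(0;\tilde H)=\sum_j(\omega_j-\gamma_j)y_j,\qquad \gamma_j=\sum_i\omega_i\,\ell_j(Z_{i1}).$$

The vector $\gamma$ is supported on $J$ and its entries sum to $\frac12$. By the Cauchy–Schwarz inequality, $\|\gamma\|^2\ge1/(4\,\#J)$. Since $\#J=O_p(Nh)$ and $h/\tilde h\to0$, it follows that $N\tilde h\|\gamma\|^2\to_p\infty$. Therefore

$$N\tilde h\operatorname{Var}\{\hat m^{(1)}(0;\tilde H)\mid\mathcal D\}=2N\tilde h\,\|\omega-\gamma\|^2\ge2N\tilde h\,\big(\|\gamma\|-\|\omega\|\big)^2\to_p\infty.\qquad∎$$
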